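\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\VC}{VC}

\title{A note on the VC dimension of total and partial orders\\ under compatibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bfseries Abstract}
A ranking of $n$ items classifies the partial orders on these items into those that it extends and those that it contradicts. \citet{duan} showed that the VC dimension of this class lies between $2(n-3)$ and $n\log_2 n$, and conjectured that it is $\Theta(n\log n)$. We show that it is $\Theta(n)$, and more precisely that it lies between $\frac73 n-O(1)$ and $4.35\,n$. We also give a proper sample compression scheme of linear size, and we determine the optimal sample complexities of proper, improper and agnostic learning up to constant factors. The upper bounds use pairs that resemble the distinguishing attributes of \citet{note}. Finally, we disprove the second conjecture of \citet{duan}: if the classifier may itself be a partial order, the VC dimension exceeds the conjectured value $\lfloor n^2/4\rfloor$ by $\Theta(n)$.

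\section{Introduction}

Suppose that a user holds an unknown ranking of $n$ items. The user is shown partial orders and says of each one only whether it agrees with the ranking. A negative answer does not reveal which comparison is wrong. How many such answers are needed to predict future ones? If every example is a single comparison, the classifier is a halfspace in $\mathbb{R}^n$ and the VC dimension is at most $n$. A general example, however, is a conjunction of up to $\binom n2$ comparisons, and there are $n!$ rankings.

\citet{duan} posed the problem of determining this VC dimension. They proved the bounds $2(n-3)$ and $n\log_2 n$, and conjectured that the upper bound has the right order. They also considered classifiers that are partial orders, where an example is accepted if it has a common extension with the classifier. For examples that are total orders they proved that this VC dimension is $\lfloor n^2/4\rfloor$ when $n\geq4$, and they conjectured the same value for arbitrary examples. We know of no later progress on either question. In this note we show that both conjectures are false. We determine the order of growth in the first problem and the order of the excess over $n^2/4$ in the second.

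A related work is the note of \citet{note} on union-free generic sets of partial orders. It uses two devices. First, it fixes a witness order and certifies by \emph{distinguishing attributes} that the witness lies outside certain hulls. Second, it modifies the witness in small steps and stops when some member of the set first changes its role. Two steps in our proofs resemble these devices, with a witness given by numerical scores. We do not use the connectedness theorem of that note, whose proof was corrected in \citet{ufg}.

Recording the violated pairs one by one would cost a logarithmic factor. Our main observation is that, if they are chosen according to the scores, it suffices to record how often each item occurs in them as the lower element, minus how often it occurs as the upper element. This step has well-known relatives. A threshold function is determined by its Chow parameters \citep{chow}, and an acyclic orientation of a graph is determined by its out-degrees. \citet{pachter} and \citet{elizalde} count inference functions through the vertices of Newton polytopes, and our Lemma~\ref{lem:balance} is a statement of the same kind.

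Section~\ref{sec:prelim} collects the notions we need from order theory and learning theory. Section~\ref{sec:compat} defines the classes and states the two conjectures. Section~\ref{sec:main} contains the results and their proofs.

\section{Preliminaries: Orders and learning theory}\label{sec:prelim}

Throughout, $X$ is a set of $n$ items. It is convenient to omit the diagonal from all orders.

\begin{definition}[Partial and total orders]
A \textbf{partial order} on $X$ is an irreflexive and transitive relation $p\subseteq X\times X$. We read $(a,b)\in p$ as $a<b$. The order is \textbf{total} if any two distinct items are comparable. We write $\Pcal_n$ for the set of partial orders and $\Tcal_n$ for the set of total orders. A partial order is a \textbf{chain} if it is a total order on a subset of $X$, and a \textbf{star} if all its pairs have the same first component.
\end{definition}

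\citet{kr} proved that
\begin{equation}\label{eq:kr}
\log_2|\Pcal_n|=\frac{n^2}{4}+\frac{3n}{2}+O(\log n).
\end{equation}

Now let $\Hcal$ be a finite class of classifiers, each of which accepts or rejects every example from some domain.

\begin{definition}[VC dimension]
Examples $p_1,\dots,p_m$ are \textbf{shattered} by $\Hcal$ if for every $R\subseteq\{1,\dots,m\}$ some member of $\Hcal$ rejects exactly those $p_i$ with $i\in R$. Such a member is a \textbf{witness} for $R$. The \textbf{VC dimension} $\VC(\Hcal)$ is the largest size of a shattered set.
\end{definition}

Different sets $R$ need different witnesses, so $\VC(\Hcal)\leq\log_2|\Hcal|$.

\begin{definition}[Proper sample compression, cf.\ \citealp{floyd}]
A \textbf{proper sample compression scheme} with $k$ examples and $b$ bits consists of two maps. The first takes a finite sample labelled by a member of $\Hcal$, and returns at most $k$ of its labelled examples together with $b$ bits. The second takes only this output, and returns a member of $\Hcal$ that labels the whole sample correctly.
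\end{definition}

\begin{definition}[Sample complexity]
A learner receives independent labelled examples from an unknown distribution and returns a classifier. The \textbf{realizable} sample complexity is the least sample size with which some learner has error at most $\eps$ with probability at least $1-\delta$, for every distribution whose labels are given by a member of $\Hcal$. In the \textbf{agnostic} case the labels are arbitrary, and the error may exceed the least error in $\Hcal$ by $\eps$. A learner is \textbf{proper} if it always returns a member of $\Hcal$.
\end{definition}

We use the following known bounds, for $d=\VC(\Hcal)\geq3$ and $0<\eps,\delta\leq1/100$. All implied constants are absolute.
\begin{enumerate}
\item[(L1)] The realizable sample complexity is $\Theta\big((d+\log\frac1\delta)/\eps\big)$ \citep{ehkv,hanneke}.
\item[(L2)] The agnostic sample complexity is $\Theta\big((d+\log\frac1\delta)/\eps^2\big)$, and a proper learner attains it \citep[chapters 4 and 5]{anthony}.
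\item[(L3)] In the realizable case, $O\big((\min\{d\log\frac1\eps,\log|\Hcal|\}+\log\frac1\delta)/\eps\big)$ examples suffice for any learner that returns a member of $\Hcal$ consistent with the sample \citep{blumer}.
\end{enumerate}

\section{Compatibility and shattered sets of partial orders}\label{sec:compat}

From now on the examples are the elements of $\Pcal_n$.

\begin{definition}[Compatibility]
Two partial orders $p$ and $q$ are \textbf{compatible} if some partial order contains both, or equivalently if $p\cup q$ has no directed cycle. As a classifier, $q$ \textbf{accepts} the examples that are compatible with it and \textbf{rejects} all others.
\end{definition}

A total order $q$ accepts $p$ if and only if $p\subseteq q$. The two conjectures of \citet{duan}, stated next to their Theorems 1.4 and 1.3 respectively, read as follows in our notation:
\begin{enumerate}
\item[(C1)] $\VC(\Tcal_n)=\Theta(n\log n)$,
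\item[(C2)] $\VC(\Pcal_n)=\lfloor n^2/4\rfloor$ for $n\geq4$.
\end{enumerate}
Between these two classes lies the class $\Pcal_{n,k}$ of intersections of $k$ total orders, not necessarily distinct. These are the dominance orders obtained by comparing items on $k$ criteria at once, as in the benchmark studies of \citet{ufg}. Note that $\Pcal_{n,1}=\Tcal_n$.

\begin{remark}\label{rem:hull}
\citet{note} work with the closure operator
\[
\gamma(S)=\Big\{q\in\Pcal_n\;\Big|\;\bigcap S\subseteq q\subseteq\bigcup S\Big\}
\]
of \citet{bsj}. Let $S$ be the set of total orders that contain $p$. Then $\bigcap S=p$, so a total order accepts $p$ exactly when it lies in $\gamma(S)$. Thus (C1) asks in how many hulls the membership of a ranking can be prescribed freely. In that note, a distinguishing attribute of a member of a set is held by all the other members, but neither by this member nor by the witness. It therefore certifies that the witness lies outside the hull of the other members. For us, a pair of $p$ that the witness lacks plays the same role for the hull $\gamma(S)$.
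\end{remark}

\section{The VC dimension of orders}\label{sec:main}

We state four theorems, then isolate four lemmas, and finally derive the theorems from the lemmas.

\subsection{Statement of the main theorems}

The first theorem determines the order of $\VC(\Tcal_n)$ and disproves (C1).

\begin{theorem}[Total orders have linear VC dimension]\label{th:total}
For every $n\geq1$,
\[
7\Big\lfloor\frac{n-13}{3}\Big\rfloor\;\leq\;\VC(\Tcal_n)\;\leq\;\frac{\log(3+2\sqrt2)}{\log(3/2)}\,n\;<\;4.35\,n .
\]
Moreover, $\VC(\Tcal_n)/n$ converges as $n\to\infty$.
\end{theorem}

In particular, neither of the two bounds of \citet{duan} is asymptotically tight. The second theorem shows that the labels of a sample of any size can be recovered from linearly many examples and bits.

\begin{theorem}[Compression of linear size]\label{th:compress}
The class $\Tcal_n$ has a proper sample compression scheme with $n-1$ examples and $4n$ bits. The reconstruction consists of solving two linear programs of size polynomial in $n$ and sorting the solution.
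\end{theorem}

This is optimal up to a constant factor. Indeed, a scheme with $k$ examples and $b$ bits, applied to a shattered set of size $d$, gives $2^d\leq2^b\sum_{j\leq k}2^j\binom dj$, and hence $k+b=\Omega(d)$. For comparison, storing the ranking takes $\Theta(n\log n)$ bits, and the general scheme of \citet{cai} has size nearly quadratic in the VC dimension.

The first part of the next theorem disproves (C2) for every $n\geq4$. The second part shows that the logarithmic factor, which is absent for one criterion, is present as soon as there are two.

\begin{theorem}[Partial orders as classifiers]\label{th:partial}
Let $n\geq4$.
\begin{enumerate}
\item[i)] We have
\[
\Big\lfloor\frac{n^2}{4}\Big\rfloor+\Big\lceil\frac n2\Big\rceil-1\;\leq\;\VC(\Pcal_n)\;\leq\;\frac{n^2}{4}+\frac{3n}{2}+O(\log n).
\]
\item[ii)] For $2\leq k\leq\sqrt n$ we have $\frac1{24}\,kn\log_2n\leq\VC(\Pcal_{n,k})\leq kn\log_2n$.
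\end{enumerate}
\end{theorem}

The last theorem answers the question with which we began.

\begin{theorem}[Sample complexity of learning a ranking]\label{th:pac}
Let $n\geq16$ and $0<\eps,\delta\leq1/100$. Up to absolute constant factors, the sample complexity of $\Tcal_n$ is
\begin{align*}
&\frac{n+\log(1/\delta)}{\eps}&&\text{in the realizable case,}\\
&\frac{n\log\min\{n,1/\eps\}+\log(1/\delta)}{\eps}&&\text{in the realizable case for proper learners,}\\
&\frac{n+\log(1/\delta)}{\eps^2}&&\text{in the agnostic case, for proper and for arbitrary learners.}
\end{align*}
\end{theorem}

Thus, in the realizable case with $\eps\leq1/n$, the factor $n\log n$ does occur if the learner has to output a ranking, but it can be avoided if the learner only has to predict.

Two constants remain undetermined: the limit in Theorem~\ref{th:total}, which lies between $7/3$ and $4.35$, and the coefficient of $n$ in Theorem~\ref{th:partial}~i), for which we have the bounds $1/2$ and $3/2$.

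\subsection{Preparatory definitions and lemmas}

A \textbf{score} is a map $s\colon X\to\mathbb{R}$. An injective score defines the total order $q_s=\{(a,b)\mid s(a)<s(b)\}$, and every total order arises in this way. We write $\one_U\in\mathbb{R}^X$ for the indicator vector of $U\subseteq X$, and $\one_a$ for $\one_{\{a\}}$. The empty order is accepted by every classifier. It lies in no shattered set and can be dropped from any sample, so we assume that all examples are nonempty.

\begin{definition}[Distinguishing pair and balance]
For an example $p$ and a score $s$ let
\[
f_p(s):=\max_{(a,b)\in p}\big(s(a)-s(b)\big).
\]
A pair of $p$ that attains the maximum is a \textbf{distinguishing pair} of $p$ w.r.t.\ $s$. The \textbf{balance} of a list of pairs $(a_1,b_1),\dots,(a_k,b_k)$, with repetitions allowed, is the vector
\[
z=\sum_{j=1}^k(\one_{a_j}-\one_{b_j})\in\mathbb{Z}^X .
\]
\end{definition}

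For injective $s$, the order $q_s$ accepts $p$ if $f_p(s)<0$ and rejects $p$ if $f_p(s)>0$. The value $0$ does not occur. A distinguishing pair of a rejected example is a pair that the witness violates most, and a distinguishing pair of an accepted example is a pair that it comes closest to violating.

The first lemma says that the balance of the distinguishing pairs identifies the rejected examples.

\begin{lemma}\label{lem:balance}
Fix examples $p_1,\dots,p_m$. For an injective score $s$ let $R(s)=\{i\mid q_s\text{ rejects }p_i\}$. Choose one distinguishing pair of $p_i$ w.r.t.\ $s$ for every $i\in R(s)$, and let $z(s)$ be the balance of these pairs. If $s$ and $t$ are injective scores with $z(s)=z(t)$, then $R(s)=R(t)$.
\end{lemma}

\begin{proof}
Let $(a_i,b_i)$, $i\in R(s)$, be the pairs chosen for $s$. The pairs chosen for $t$ attain the values $f_{p_i}(t)$, $i\in R(t)$. Therefore
\[
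\sum_{i\in R(t)}f_{p_i}(t)=\langle z(t),t\rangle=\langle z(s),t\rangle=\sum_{i\in R(s)}\big(t(a_i)-t(b_i)\big)\leq\sum_{i\in R(s)}f_{p_i}(t).
\]
Cancelling the common terms gives
\[
\sum_{i\in R(t)\setminus R(s)}f_{p_i}(t)\;\leq\sum_{i\in R(s)\setminus R(t)}f_{p_i}(t).
\]
Every term on the left is strictly positive and every term on the right is strictly negative. Hence both sums are empty.
\end{proof}

For compression we need a witness that is pinned down by few distinguishing pairs. We obtain it by lowering the scores until any further step would change the status of an example.

\begin{definition}[Admissible score]
Consider a sample labelled by a total order. Put $\tau(p)=-1$ for its accepted examples and $\tau(p)=1$ for its rejected examples. A score $s\colon X\to\{0,1,2,\dots\}$ is \textbf{admissible} if $f_p(s)\leq-1$ for all accepted $p$ and $f_p(s)\geq1$ for all rejected $p$.
\end{definition}

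The rank function of the labelling order is admissible. Conversely, sorting the items by an admissible score gives a total order that labels the sample correctly, however ties are broken.

\begin{lemma}\label{lem:lower}
Let $s$ be an admissible score with the smallest sum $\sum_{v\in X}s(v)$, and let $Z=\{v\mid s(v)=0\}$. Then there are $k\leq n-1$ examples $p_1,\dots,p_k$ of the sample, not necessarily distinct, and pairs $(a_j,b_j)\in p_j$ such that
\begin{enumerate}
\item[i)] $s(a_j)-s(b_j)=f_{p_j}(s)=\tau(p_j)$ for every $j$, and
\item[ii)] every connected component of the undirected graph on $X$ with the edges $\{a_j,b_j\}$ meets $Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $Z$ is nonempty, because otherwise $s-\one_X$ would be admissible. Let $U$ be a nonempty subset of $X\setminus Z$. We claim that some example $p$ has a pair $(a,b)$ with exactly one end in $U$ and with $s(a)-s(b)=f_p(s)=\tau(p)$.

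The score $s'=s-\one_U$ is nonnegative and has a smaller sum, so it is not admissible. In passing from $s$ to $s'$, the difference of two scores changes by at most $1$, and it changes only if exactly one of the two items lies in $U$. There are two cases.

\textbf{Case 1:} Some accepted $p$ has $f_p(s')\geq0$. Take a distinguishing pair $(a,b)$ of $p$ w.r.t.\ $s'$. Then $s'(a)-s'(b)\geq0$, whereas $s(a)-s(b)\leq f_p(s)\leq-1$. So exactly one end lies in $U$, and $s(a)-s(b)=f_p(s)=-1$.

\textbf{Case 2:} Some rejected $p$ has $f_p(s')\leq0$. Take a distinguishing pair $(a,b)$ of $p$ w.r.t.\ $s$. Then $s(a)-s(b)=f_p(s)\geq1$, whereas $s'(a)-s'(b)\leq0$. So exactly one end lies in $U$, and $s(a)-s(b)=f_p(s)=1$.

This proves the claim. Now start with $U=X\setminus Z$. While $U$ is nonempty, record an example and a pair given by the claim, and remove from $U$ the end of the pair that lies in $U$. At every stage, each item outside $U$ is connected to $Z$ by recorded pairs. The process ends after $k=n-|Z|\leq n-1$ steps.
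\end{proof}

The next lemma provides the building block for the lower bound in Theorem~\ref{th:total}.

\begin{lemma}\label{lem:seven}
Consider the following seven conditions on real numbers $x,y,w$:
\begin{align*}
A&\colon\ 2<x<6, & B&\colon\ x<5\text{ and }3<y, & C&\colon\ 4<y<10,\\
A'&\colon\ 8<w<12, & B'&\colon\ 9<w\text{ and }y<11, & D&\colon\ y<7,\\
&& E&\colon\ 1<x<y<w<13.
\end{align*}
Each of the $2^7$ assignments of truth values is realized by three distinct numbers that are not integers.
\end{lemma}

\begin{proof}
On such triples, the map $(x,y,w)\mapsto(14-w,14-y,14-x)$ exchanges $A$ with $A'$ and $B$ with $B'$, preserves $C$ and $E$, and negates $D$. It therefore suffices to realize the assignments in which $D$ holds.

If $y<7$, then $B'$ reduces to $9<w$. The values $w=7.5$, $8.5$, $9.5$ and $12.5$ then satisfy, respectively, neither of $A'$ and $B'$, only $A'$, both, and only $B'$. For each of them $y<w<13$, so $E$ reduces to $1<x<y$. It remains to realize all assignments to $A,B,C$ and $1<x<y$ with $y<7$. The table does this. A cross marks a condition that holds and a circle one that fails.
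\begin{center}
\begin{tabular}{|ccc|c|c|c|}
\hline
$A$&$B$&$C$&$y$&$x$ if $E$ is to hold&$x$ if $E$ is to fail\\
\hline
$\times$&$\circ$&$\circ$&2.5&2.4&2.6\\
$\times$&$\times$&$\circ$&3.5&3.4&3.6\\
$\times$&$\times$&$\times$&4.5&4.4&4.6\\
$\times$&$\circ$&$\times$&5.5&5.4&5.6\\
$\circ$&$\circ$&$\times$&6.5&6.4&6.6\\
$\circ$&$\circ$&$\circ$&2.5&1.5&0.5\\
$\circ$&$\times$&$\circ$&3.5&1.5&0.5\\
$\circ$&$\times$&$\times$&4.5&1.5&0.5\\
\hline
\end{tabular}
\end{center}
All eight assignments to $A,B,C$ occur, each with both values of $E$.
\end{proof}

Two partial orders can be incompatible although neither reverses a pair of the other. The last lemma excludes this for the examples used in the proof of Theorem~\ref{th:partial}.

\begin{lemma}\label{lem:chain}
Let $p$ be a chain or a star, and let $q\in\Pcal_n$. Then $q$ rejects $p$ if and only if $(b,a)\in q$ for some $(a,b)\in p$.
\end{lemma}

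\begin{proof}
A reversed pair gives a cycle of length two. Conversely, take a shortest directed cycle in $p\cup q$. By transitivity and irreflexivity, no two consecutive pairs of the cycle lie in the same order. So its pairs alternate between $p\setminus q$ and $q\setminus p$. If $p$ is a star, the cycle contains only one pair of $p$, since it visits no item twice. Hence it has length two. If $p$ is a chain on $Y\subseteq X$, then all items of the cycle lie in $Y$. So any pair $(b,a)\in q\setminus p$ of the cycle satisfies $(a,b)\in p$.
\end{proof}

\subsection{Proofs of the main theorems}

\begin{proof}[Proof of Theorem~\ref{th:total}]
\textbf{Upper bound.} Let $p_1,\dots,p_m$ be shattered by $\Tcal_n$. For every $R\subseteq\{1,\dots,m\}$ choose an injective score $s$ with $R(s)=R$, and let $z_R=z(s)$ as in Lemma~\ref{lem:balance}. By that lemma the vectors $z_R\in\mathbb{Z}^X$ are distinct. Since $z_R$ is the balance of $|R|$ pairs, we have $\|z_R\|_1\leq2|R|$. Hence, for $0<\theta<1$,
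\[
(1+\theta^2)^m=\sum_R\theta^{2|R|}\leq\sum_R\theta^{\|z_R\|_1}\leq\sum_{z\in\mathbb{Z}^X}\theta^{\|z\|_1}=\Big(\frac{1+\theta}{1-\theta}\Big)^n .
\]
The choice $\theta=1/\sqrt2$ gives $(3/2)^m\leq(3+2\sqrt2)^n$, as required.

\textbf{Lower bound.} We may assume $n\geq16$. Reserve $13$ items and give them the scores $1,\dots,13$. From the other items form $\lfloor(n-13)/3\rfloor$ disjoint triples. For each triple $(x,y,w)$, read every condition of Lemma~\ref{lem:seven} as a set of pairs of items, where a number stands for the reserved item with that score. This set is acyclic, because the condition can be satisfied. Its transitive hull is thus a partial order, and $q_s$ accepts this order if and only if the scores of the triple satisfy the condition.

Let labels for all these orders be given. By Lemma~\ref{lem:seven} we can choose the scores of each triple separately so that its seven labels are correct. Leftover items receive arbitrary scores. Items that are compared in a condition have distinct scores, so a small perturbation makes the score injective without changing any label. Hence the $7\lfloor(n-13)/3\rfloor$ orders are shattered.

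\textbf{Convergence.} Shattered sets on two disjoint sets of items together form a shattered set on the union, because witnesses can be concatenated. So $n\mapsto\VC(\Tcal_n)$ is superadditive. By Fekete's lemma and the upper bound, $\VC(\Tcal_n)/n$ has a finite limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:compress}]
\textbf{Compression.} Take $s$, the examples $p_j$ and the pairs $(a_j,b_j)$ from Lemma~\ref{lem:lower}. Keep the set $K=\{p_1,\dots,p_k\}$ with its labels, and encode the balance $z$ of the pairs. Each of $\sum_j\one_{a_j}$ and $\sum_j\one_{b_j}$ is a vector of $n$ nonnegative integers with sum at most $n-1$. There are $\binom{2n-1}{n}<2^{2n}$ such vectors, so $4n$ bits suffice for $z$. The pairs themselves are not stored.

\textbf{Reconstruction.} The labelled examples in $K$ determine the polyhedron
\[
\Pi=\big\{u\in\mathbb{R}^X\;\big|\;u\geq0,\ \ u(a)-u(b)\leq\tau(p)\text{ for all }p\in K\text{ and }(a,b)\in p\big\}.
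\]
Note that the rejected examples, too, contribute upper bounds here. First maximize $\langle z,u\rangle$ over $\Pi$, and then minimize $\sum_vu(v)$ over the set of maximizers. Return the total order that sorts the items by the solution, with ties broken by a fixed rule.

\textbf{Correctness.} Since $s$ is admissible, it suffices to show that $s$ is the unique solution. By Lemma~\ref{lem:lower}~i) we have $f_p(s)=\tau(p)$ for all $p\in K$, so $s\in\Pi$. For every $u\in\Pi$,
\[
\langle z,u\rangle=\sum_{j=1}^k\big(u(a_j)-u(b_j)\big)\leq\sum_{j=1}^k\tau(p_j)=\langle z,s\rangle,
\]
and the inequality holds term by term. Hence $s$ is a maximizer, and every maximizer $u$ satisfies $u(a_j)-u(b_j)=s(a_j)-s(b_j)$ for all $j$. So $u-s$ is constant on each component of the graph in Lemma~\ref{lem:lower}~ii). Each component contains an item $v$ with $s(v)=0$, and there $u(v)-s(v)\geq0$. It follows that $u\geq s$ in every coordinate. Thus $s$ is the only maximizer with the smallest sum.
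\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:partial}]
The upper bounds follow from $\VC(\Hcal)\leq\log_2|\Hcal|$, together with \eqref{eq:kr} and $|\Pcal_{n,k}|\leq(n!)^k$. We prove the lower bounds.

\textbf{Part i).} The witnesses will have three layers, like the typical orders of \citet{kr}. Split $X$ into a set $M$ of $\lfloor n/2\rfloor\geq2$ middle items and a set $O$ of $\lceil n/2\rceil$ outer items. Fix $o_0\in O$ and a permutation $\sigma$ of $M$ without fixed points. The examples are the chains
\[
p_{a,o}\colon\ \sigma(a)<o<a\quad(a\in M,\ o\in O)\qquad\text{and}\qquad r_o\colon\ o<o_0\quad(o\in O\setminus\{o_0\}).
\]
Their number is $\lfloor n^2/4\rfloor+\lceil n/2\rceil-1$.

Let $R$ be any set of these examples. Put $O^+=\{o\in O\setminus\{o_0\}\mid r_o\in R\}$ and $O^-=O\setminus O^+$, so that $o_0\in O^-$. Define
\[
q=(O^-\times O^+)\ \cup\ \{(a,o)\mid o\in O^+,\ p_{a,o}\in R\}\ \cup\ \{(o,\sigma(a))\mid o\in O^-,\ p_{a,o}\in R\}.
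\]
Every pair of $q$ goes strictly upwards in the sequence of layers $O^-,M,O^+$. Two consecutive pairs lead from $O^-$ to $O^+$, and $O^-\times O^+\subseteq q$. So $q$ is a partial order.

We apply Lemma~\ref{lem:chain}. The order $q$ rejects $r_o$ if and only if $(o_0,o)\in q$, that is, if and only if $r_o\in R$. No two middle items are comparable in $q$. So $q$ rejects $p_{a,o}$ if and only if $(a,o)\in q$ or $(o,\sigma(a))\in q$. For $o\in O^+$ only the first of these is possible, and for $o\in O^-$ only the second. Since $\sigma$ is injective, in both cases the pair lies in $q$ exactly when $p_{a,o}\in R$. Hence $q$ is a witness for $R$.

\textbf{Part ii).} Let $g=\lfloor k/2\rfloor$ and $h=\lfloor\frac12\log_2n\rfloor\geq1$. Reserve $g$ disjoint groups of $2^h$ items each, and index each group by $\{0,1\}^h$. This uses $g2^h\leq n/2$ items. Call the other items free. For a free item $v$, a group $G$ and $i\in\{1,\dots,h\}$, take as an example the star
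\[
p_{v,G,i}=\{(v,c)\mid c\in G\text{ and the $i$-th bit of the index of $c$ is }1\}.
\]
There are at least $\frac n2\,gh\geq\frac n2\cdot\frac k3\cdot\frac{\log_2n}{4}$ such stars.

Let $R$ be any set of them. For each $v$ and $G$, let $c(v,G)$ be the item of $G$ whose $i$-th bit is $1$ exactly when $p_{v,G,i}\in R$. For $c\in G$, form the block that lists first $c$ and then all free items $v$ with $c(v,G)=c$. We associate two total orders with $G$. Both begin, at the bottom, with the items of all other groups. The first continues with the blocks of $G$ in some sequence. The second continues with the same blocks in the opposite sequence, keeping the order inside each block.

Let $q\in\Pcal_{n,k}$ be the intersection of these $2g\leq k$ total orders. Take $c\in G$ and a free item $v$. In the orders associated with other groups, $c$ lies below $v$. It lies below $v$ in both orders associated with $G$ if and only if $c$ and $v$ are in the same block. So $(c,v)\in q$ if and only if $c=c(v,G)$. By Lemma~\ref{lem:chain}, $q$ rejects $p_{v,G,i}$ exactly when the $i$-th bit of $c(v,G)$ is $1$. Hence $q$ is a witness for $R$.
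\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pac}]
By Theorem~\ref{th:total}, $\VC(\Tcal_n)=\Theta(n)$ and $\VC(\Tcal_n)\geq7$. The first and third claims therefore follow from (L1) and (L2). In the second claim, the upper bound follows from (L3) and $|\Tcal_n|=n!$, and the lower bound $\Omega(\log(1/\delta)/\eps)$ follows from (L1). It remains to show that proper learners need $\Omega(n\log\min\{n,1/\eps\}/\eps)$ examples. We use a coupon collector argument of the kind used by \citet{daniely} and \citet{bousquet}.

Let $J=\min\{\lfloor1/(16\eps)\rfloor,\lfloor n/2\rfloor-2\}$. Then $J\geq6$ and $\ln J=\Omega(\log\min\{n,1/\eps\})$. Reserve items $c_0,\dots,c_{J+1}$, and call the other $r\geq n/2$ items free. Let $p_*$ be the partial order generated by $c_0<\dots<c_{J+1}$ and by $c_0<v<c_{J+1}$ for all free $v$. For a free item $v$ and $j\in\{0,\dots,J\}$, let $p_{v,j}$ be the chain $c_j<v<c_{j+1}$. A total order that accepts $p_*$ accepts exactly one $p_{v,j}$ for each $v$.

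Draw $j(v)\in\{0,\dots,J\}$ uniformly and independently for all free $v$. The labels are given by a total order that accepts $p_*$ and all $p_{v,j(v)}$. The distribution gives mass $\beta=8\eps/r$ to each of the $rJ$ rejected examples $p_{v,j}$ with $j\neq j(v)$. It gives the remaining mass $1-8\eps J\geq1/2$ to $p_*$. Suppose that a proper learner, possibly randomized, receives $m\leq r\ln J/(32\eps)$ examples and returns $q$.

Fix $v$, and let $N$ be the number of $j\neq j(v)$ for which $p_{v,j}$ is absent from the sample. Condition for the moment on the distribution. Since $\beta\leq1/2$, each of these $J$ examples is absent with probability
\[
(1-\beta)^m\geq e^{-2\beta m}\geq J^{-1/2}.
\]
Two of them are both absent with probability $(1-2\beta)^m\leq(1-\beta)^{2m}$. Hence $\mathbb{E}N\geq\sqrt J$ and $\operatorname{Var}N\leq\mathbb{E}N$. Chebyshev's inequality gives $\Pr(N=0)\leq J^{-1/2}\leq1/2$, and this also holds unconditionally.

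All choices of the indices $j(\cdot)$ under which the observed sample is possible give it the same likelihood. So, given the sample, $j(v)$ is uniform on the $N+1$ indices $j$ for which $p_{v,j}$ is absent. Call $v$ misplaced unless $q$ accepts both $p_*$ and $p_{v,j(v)}$. Given a sample with $N\geq1$, the item $v$ is misplaced with probability at least $1/2$. Therefore the expected fraction of misplaced free items is at least $1/4$. As this fraction is at most $1$, it exceeds $1/8$ with probability at least $1/7$.

In that event the error of $q$ exceeds $\eps$. Indeed, if $q$ rejects $p_*$, the error is at least $1/2$. Otherwise $q$ accepts, for each misplaced $v$, some $p_{v,j}$ with $j\neq j(v)$, and the error exceeds $\beta r/8=\eps$. Hence for some fixed choice of the indices the learner fails with probability at least $1/7>\delta$. A proper learner thus needs more than $n\ln J/(64\eps)$ examples.
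\end{proof}

\end{document}
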